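\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{translation}{Translation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Understanding the Extended Argumentation Framework:\\ Signatures and Exact Translations from ADFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
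\maketitle

\begin{abstract}
Abstract dialectical frameworks (ADFs) are usually placed at the top of the hierarchy of abstract argumentation formalisms, and Polberg has translated several other frameworks into them. We study the opposite direction and show that Modgil's extended argumentation frameworks (EAFs), which have only binary attacks and attacks on attacks, are already universal. With auxiliary arguments that are never accepted, every finite family of finite sets that contains the empty set is the family of admissible, and also of complete, extensions of an EAF. The least size of such an EAF is polynomially related to the Boolean circuit size of the family. We characterize the joint signature of EAFs for the complete, preferred, stable and grounded semantics, and likewise with admissible in place of complete. We then give a converse to Polberg's translation for anchored ADFs, a class that every ADF enters after adding one always accepted argument. For every combination of the six semantics that her translation preserves, we determine whether exact translations back into EAFs always exist, and whether they have polynomial size on bipolar ADFs. This classification needs no complexity assumptions.
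\end{abstract}

\section{Introduction}

Dung's argumentation framework (AF) \cite{dung} has been generalized in many ways. There are frameworks with collective attacks (SETAFs) \cite{setaf}, with necessities (AFNs) \cite{afn}, and with attacks on attacks, carried out either by single arguments (EAFs) \cite{modgil} or by sets (EAFCs) \cite{mp}. Abstract dialectical frameworks (ADFs) \cite{adf,adfrev} replace all such relations by arbitrary Boolean acceptance conditions. Polberg \cite{polberg} made their generality precise by translating the other structures into them. In particular, she showed that every strongly consistent EAFC has the same conflict--free, admissible, complete, preferred, stable and grounded extensions as a bipolar ADF, when the latter is read under her ca$_2$ family of semantics.

These translations go from the simpler structures to the richer one. They leave open how much is really gained by moving to ADFs. For EAFs, which were designed for reasoning about preferences, one would expect the gap to be wide. In this paper we show that it is very narrow, and we determine where it lies. All of our frameworks are finite, and all translations are \emph{exact}: the extensions stay literally the same, so auxiliary arguments are never accepted. Our results are as follows.

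\begin{itemize}
\item We characterize the signatures of EAFs, both for single semantics and jointly (Thm.~\ref{thm:sig}, Cor.~\ref{cor:sig}). The only law obeyed by the admissible extensions is that $\emptyset$ is one of them. The only law obeyed by the complete extensions is that they exist and either include $\emptyset$ or share an argument.
\item For families containing $\emptyset$, EAFs under the admissible or complete semantics are polynomially equivalent to Boolean circuits (Thm.~\ref{thm:circ}). As a consequence, SETAFs, AFNs and EAFCs translate exactly into EAFs in polynomial time under the admissible, complete or preferred semantics. So do bipolar ADFs with known link types under the corresponding labeling--based semantics, when labelings are written as sets of literals (Cor.~\ref{cor:other}).
\item We settle the converse of Polberg's theorem for anchored ADFs (Thm.~\ref{thm:main}). A set of her six semantics can always be preserved by a single EAF iff it contains neither conflict--freeness nor both the admissible and complete semantics. For anchored bipolar ADFs, polynomial size suffices iff the set consists only of admissible and preferred, or only of complete, preferred and grounded semantics. Any ADF becomes anchored when one isolated, always accepted argument is added.
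\end{itemize}

Signatures were introduced for AFs in \cite{ddlw} and extended to pairs of semantics in \cite{dslw}. They have been characterized for SETAFs \cite{dfw} and studied for the two--valued and labeling--based semantics of ADFs \cite{strass,lps}. The closest earlier work on EAFs is \cite{dglw}, which shows that they realize families that AFs cannot. We are not aware of a previous characterization of their signatures. Many further translations can be found in \cite{thesis}, and \cite{bdw} simulates ADFs in AFs with the help of auxiliary arguments that do enter the extensions. We borrow from \cite{ddlw} the use of self--attacking arguments as constraints. The fixed point view of reinstatement is in essence that of \cite{dmb,dglw}. What we add is that reinstatement can detect the \emph{absence} of an argument, and can evaluate a circuit of any depth on arguments that are never accepted.

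Sec.~\ref{sec:frams} and \ref{sec:adf} recall the frameworks and bring their semantics into a common form. Sec.~\ref{sec:trans} contains the translations and their limits. All proofs are given in the appendix.

\section{Argumentation Frameworks}
\label{sec:frams}

All frameworks, sets and families of sets are finite. The empty framework is allowed.

\subsection{Extended Argumentation Frameworks}

We use the definitions of \cite{mp} in the form given in \cite{polberg}.

\begin{definition}
An \textbf{EAFC} is a triple $(A,R,D)$ with arguments $A$, attacks $R\subseteq A\times A$ and defense attacks $D\subseteq (2^A\setminus\{\emptyset\})\times R$. Its \textbf{size} is $|A|+|R|+\sum_{(Z,r)\in D}|Z|$. It is an \textbf{EAF} iff $Z$ is a singleton for all $(Z,r)\in D$. In that case we identify $Z$ with its element.
\end{definition}

\begin{definition}
Let $(A,R,D)$ be an EAFC and $X\subseteq A$.
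\begin{itemize}
\item $a$ \textbf{defeats}$_X$ $b$ iff $(a,b)\in R$ and there is no $Z\subseteq X$ with $(Z,(a,b))\in D$.
\item $X$ is \textbf{conflict--free} iff no member of $X$ defeats$_X$ a member of $X$.
\item $Q\subseteq A\setminus X$ is \textbf{refuted} by $X$ iff every $y\in Q$ has an attacker $x\in X$ such that each $Z$ with $(Z,(x,y))\in D$ meets $Q$.
\item The \textbf{discarded set} $X^+$ is the union of all sets refuted by $X$. It is itself refuted by $X$.
\item $\Gamma(X)$ is the set of all $a\in A$ such that every argument that defeats$_X$ $a$ is in $X^+$.
\end{itemize}
\end{definition}

For conflict--free $X$, the set $X^+$ consists of the arguments defeated with a reinstatement set, and $\Gamma(X)$ of the defended arguments (see Sec.~\ref{app:back}). It will be convenient to have both defined for every $X$.

\begin{definition}
\label{def:sem}
A conflict--free set $X$ is \textbf{admissible} iff $X\subseteq\Gamma(X)$, \textbf{complete} iff $X=\Gamma(X)$, and \textbf{stable} iff $X^+=A\setminus X$. A \textbf{preferred} extension is a $\subseteq$--maximal admissible set. The \textbf{grounded} extension is $\bigcup_i G_i$, where $G_0=\emptyset$ and $G_{i+1}=\Gamma(G_i)$.
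\end{definition}

Two restrictions will be relevant. An EAFC is \textbf{strongly consistent} \cite{polberg} iff no attacker of an argument $y$ takes part in a defense attack on an attack against $y$. We call an EAF \textbf{classical} iff there are no $a,b$, equal or not, such that $(a,b)$ and $(b,a)$ are both defense attacked. Modgil's original definition \cite{modgil} has a side condition on such pairs and forbids mutual attacks inside conflict--free sets. Neither makes a difference for a classical EAF, so our results on classical EAFs hold under both definitions.

\subsection{Signatures and Exact Translations}

For a framework $F$ and $\sigma\in\{\cf,\adm,\com,\prf,\stb,\grd\}$, let $\sigma(F)$ be the family of extensions of the respective kind. The \textbf{signature} of a class of frameworks under $\sigma$ is the collection of all $\sigma(F)$ with $F$ in that class \cite{ddlw}. Following \cite{dw}, we call $F'$ an \textbf{exact translation} of $F$ for a set $\Sigma$ of semantics iff $\sigma(F')=\sigma(F)$ for all $\sigma\in\Sigma$. The two frameworks need not have the same arguments.

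\section{Abstract Dialectical Frameworks}
\label{sec:adf}

An \textbf{ADF} is a pair $(A,C)$ that assigns to each $a\in A$ an acceptance condition $C_a:2^A\to\{in,out\}$, given as a propositional formula. Its size is the total length of these formulas. It is \textbf{bipolar} (a BADF) iff each $C_a$ is monotone or antitone in each of its variables. A BADF has \textbf{known link types} iff each variable of each condition is marked accordingly, as supporting or attacking \cite{sw}.

\begin{definition}
\label{def:adf}
Let $(A,C)$ be an ADF and $X\subseteq A$. The set $X$ is \textbf{conflict--free} iff $C_a(X)=in$ for all $a\in X$. Let $P(X)$ be the least set $P\supseteq X$ that contains every $a$ with $C_a(Z)=in$ for some $X\subseteq Z\subseteq P$. We put
\[
X^+=A\setminus P(X),\qquad \Gamma(X)=\{a\mid C_a(Z)=in \text{ whenever } X\subseteq Z\subseteq P(X)\}.
\]
The extensions of $(A,C)$ are then given by Def.~\ref{def:sem}.
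\end{definition}

This formulation is in the style of ultimate approximations \cite{dmt}. It yields precisely the six semantics that \cite{polberg} matches with those of EAFCs:

\begin{lemma}
\label{lem:agree}
For conflict--free $X$, the set $X^+$ is the partially acyclic discarded set of $X$. The admissible, complete and preferred extensions of an ADF in the above sense are its ca$_2$--admissible, ca$_2$--complete and ca$_2$--preferred extensions. The stable ones are its models, and the grounded one is its acyclic grounded extension.
\end{lemma}

Unless we say otherwise, ADFs are read in this way. In particular, $\stb$ refers to their models.

\subsection{Similarities and Differences Between ADFs and EAFs}

In neither framework is $\Gamma$ monotone. However, both satisfy the following weaker laws. The third one is a form of Dung's Fundamental Lemma; for it, and for the minimality of the grounded extension, compare \cite{modgil,polberg}.

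\begin{lemma}
\label{lem:laws}
Consider an EAFC or an ADF with grounded extension $G$, and let $X,Y$ be sets of its arguments.
\begin{enumerate}
\item $X^+$ is disjoint from $X\cup\Gamma(X)$. If $X\subseteq\Gamma(X)$, then $X$ is conflict--free.
\item If $X\subseteq Y$ and $Y\cap X^+=\emptyset$, then $X^+\subseteq Y^+$ and $\Gamma(X)\subseteq\Gamma(Y)$.
\item If $X\subseteq Y\subseteq\Gamma(X)$, then $Y$ is admissible. The preferred extensions are the maximal complete ones, and stable extensions are complete.
\item If $X\subseteq G$, then $X^+\cap G=\emptyset$. The operator $\Gamma$ is monotone on subsets of $G$, and $G$ is a minimal complete extension.
\end{enumerate}
\end{lemma}

One difference concerns the empty set. In an EAFC it discards nothing, while in an ADF it can.

\begin{example}
\label{ex:anchor}
Let $C_a=\neg b$ and $C_b=b$. Then $\emptyset^+=\{b\}$, and the complete extensions are $\{a\}$ and $\{b\}$. No EAFC has these complete extensions: if $\emptyset$ is not complete, then there is an unattacked argument, and it belongs to every complete extension.
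\end{example}

\begin{definition}
An argument is \textbf{initial} iff it is unattacked (in an EAFC) or its condition is a tautology (in an ADF). An ADF is \textbf{anchored} iff it has an initial argument or $C_a(\emptyset)=in$ for all $a$.
\end{definition}

An initial argument belongs to $\Gamma(X)$ for every $X$. The ADFs produced in \cite{polberg} from AFs, SETAFs and EAFCs are all anchored. Any other ADF can be anchored by adding a fresh argument with condition $\top$. This simply adds that argument to each complete, preferred, stable and grounded extension.

\begin{lemma}
\label{lem:anchor}
Consider an EAFC or an anchored ADF. If its grounded extension is nonempty, then it has an initial argument. If $\emptyset$ is stable, then it has no arguments.
\end{lemma}

\section{Translations}
\label{sec:trans}

Our translations rest on one device. Suppose that $x$ attacks $y$, and that $y$ itself defense attacks this attack. Then $x$ and $y$ can be accepted together. But if $x$ is accepted and $y$ is not, the defeat of $y$ reinstates itself and $y$ is discarded. The absence of $y$ thus becomes visible to the rest of the framework.

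\begin{definition}
Let $\to$ be an irreflexive relation on a set $V$. An EAF is \textbf{built on} $(V,\to)$ iff its arguments are those of $V$ and of a disjoint set $H$, and:
\begin{itemize}
\item the attacks within $V$ are the pairs $x\to y$, and each is defense attacked by $y$ only;
\item every $h\in H$ attacks itself, and no attack with a source in $H$ is defense attacked.
\end{itemize}
For $X\subseteq V$ let $N(X)=\{y\in V\setminus X\mid x\to y\text{ for some }x\in X\}$. We say that $X$ \textbf{clears} $v\in V$ iff all attackers of $v$ from $H$ are in $X^+$.
\end{definition}

\begin{lemma}
\label{lem:built}
In an EAF built on $(V,\to)$, the conflict--free sets are the subsets of $V$. For $X\subseteq V$:
\begin{enumerate}
\item $X^+\cap V=N(X)$;
\item $h\in H$ is in $X^+$ iff it has an attacker $x\in X$ such that all defense attackers of $(x,h)$ are in $X^+$;
\item $\Gamma(X)$ consists of those $v\in V$ that are cleared by $X$ and either belong to $X$ or have all their $\to$--predecessors in $N(X)$.
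\end{enumerate}
\end{lemma}

\begin{example}
Let $V=\{a,b\}$, $a\to b$ and $H=\{h\}$. Let $h$ and $a$ attack each other, and let $b$ defense attack $(a,h)$. Then $\{a\}^+=\{b,h\}$, so $\{a\}$ is admissible. So is $\{b\}$. Their union is conflict--free, but it does not clear $a$ and is not admissible.
\end{example}

Both of our translations use the following setting. We are given $V$ and an intended grounded extension $G\subseteq V$. If $G\neq\emptyset$, we are also given an argument $t\in G$ and put $T=\{t\}$. Otherwise $T=\emptyset$. We enumerate $W=V\setminus G$ as $w_1,\dots,w_r$. The \textbf{standard relation} consists of the pairs
\[
w_i\to w_j\quad(i<j),\qquad t\to w\quad(t\in T,\ w\in W),\qquad w\to g\quad(w\in W,\ g\in G\setminus T).
\]
It is acyclic. For $X\subseteq V$ with $X\not\subseteq G$, the \textbf{leader} $\ell(X)$ is the $w_i\in X$ with the least index. Note that $\ell(X)\to x$ for every other $x\in X\setminus T$.

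\subsection{Translating Families of Extensions into EAFs}

We first collect the constraints that Lemmas~\ref{lem:laws} and \ref{lem:anchor} place on the extensions of a single framework.

\begin{definition}
Let $\St\subseteq\K$ be families of sets such that $\emptyset\in\St$ only if $\K=\{\emptyset\}$, and let $G$ be a set. The triple $(\K,\St,G)$ is a \textbf{complete profile} iff
\begin{itemize}
\item[(C1)] $G$ is a minimal member of $\K$, and
\item[(C2)] $G=\emptyset$ or $\bigcap\K\neq\emptyset$.
\end{itemize}
It is an \textbf{admissible profile} iff $G$ can be enumerated as $g_1,\dots,g_k$ so that
\begin{itemize}
\item[(A1)] $\{g_1,\dots,g_i\}\in\K$ for $0\leq i\leq k$;
\item[(A2)] the members of $\K$ contained in $G$ are closed under union, and no member of $\St$ is a proper subset of $G$;
\item[(A3)] if $k\geq1$, then $X\cup\{g_1\}\in\K$ for all $X\in\K$, and $g_1\in X$ for all $X\in\St$.
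\end{itemize}
\end{definition}

There are no further constraints. To show this, we give each unwanted set $Y$ an auxiliary argument $h_Y$ that $Y$ fails to discard. A cycle through $Y$ allows $h_Y$ to notice that a member of $Y$ is missing.

\begin{translation}
\label{tr:table}
Let $(\K,\St,G)$ be a complete or an admissible profile. If $\emptyset\in\St$, we take the empty framework. Otherwise let $V\supseteq\bigcup\K$ be nonempty. If $G\neq\emptyset$, choose $t\in\bigcap\K$ in the complete case and $t=g_1$ in the admissible case, and let $\to$ be the standard relation. If $G=\emptyset$, let $x\to y$ for all distinct $x,y\in V$.

The EAF is built on $(V,\to)$ with $H=\{h_Y\mid Y\subseteq V,\ Y\notin\St\}$. Its remaining attacks and defense attacks are as follows.
\begin{enumerate}
\item Every $x\in V\setminus Y$ attacks $h_Y$.
\item If $Y\not\subseteq G$, fix a permutation $s_Y$ of $Y\setminus T$ consisting of a single cycle, and put $s_Y(t)=\ell(Y)$ for $t\in Y\cap T$. Every $x\in Y$ attacks $h_Y$, and $s_Y(x)$ defense attacks $(x,h_Y)$.
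\item $h_\emptyset$ attacks every member of $W$.
\item If $Y\not\subseteq G$ and $Y\notin\K$, then $h_Y$ attacks $\ell(Y)$.
\item In the admissible case only: if $Y\subseteq G$ and $Y\notin\K$, then $h_Y$ attacks one element of $Y$ that lies in no member of $\K$ contained in $Y$. Such an element exists by (A1) and (A2).
\end{enumerate}
\end{translation}

\begin{theorem}
\label{thm:sig}
Let $F$ be an EAFC or an anchored ADF with grounded extension $G$. Then $(\com(F),\stb(F),G)$ is a complete profile and $(\adm(F),\stb(F),G)$ is an admissible profile.

Conversely, let $E$ be the EAF obtained by Translation~\ref{tr:table} from a complete (admissible) profile $(\K,\St,G)$. Then the complete (admissible) extensions of $E$ are the members of $\K$, its stable extensions are the members of $\St$, and its grounded extension is $G$. If $G\neq\emptyset$, then $E$ is classical.
\end{theorem}

In both cases the preferred extensions are the maximal members of $\K$, so the theorem describes four semantics at once. For single semantics we obtain:

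\begin{corollary}
\label{cor:sig}
For both EAFs and EAFCs, the signature consists of:
\begin{itemize}
\item under $\adm$, all families that contain $\emptyset$;
\item under $\com$, all nonempty families that contain $\emptyset$ or have a nonempty intersection;
\item under $\prf$, all nonempty antichains;
\item under $\stb$, all families that do not contain $\emptyset$, and the family $\{\emptyset\}$.
\end{itemize}
\end{corollary}

For arbitrary ADFs, only the two conditions concerning the empty set disappear from the notion of a complete profile.

\begin{proposition}
\label{prop:adfsig}
There is an ADF with complete extensions $\K$, stable extensions $\St$ and grounded extension $G$ iff $\St\subseteq\K$ and $G$ is a minimal member of $\K$.
\end{proposition}

\subsection{Translating Circuits into EAFs}

Translation~\ref{tr:table} is exponential. If we give up control of the stable extensions, we can do much better. A Boolean circuit with inputs $V$ \textbf{defines} the family of those $X\subseteq V$ whose characteristic vector it accepts. Circuits have binary $\land$ and $\lor$ gates and unary $\neg$ gates. Their size counts the inputs and the gates.

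We represent each gate by an argument that is discarded iff the gate is true. A conjunction is one attack with two defense attackers. A disjunction needs two different accepted attackers, but a second one may not be available. We arrange that this happens on just one input, and for that input we select the right disjunct in advance.

\begin{translation}
\label{tr:circ}
Let $\Phi$ be a circuit with inputs $V$ that defines $\K$, and let $G$ be a minimal member of $\K$. If $G\neq\emptyset$, assume that we are given $t\in\bigcap\K$. Let $\to$ be the standard relation and $U_i=\{u\mid w_i\to u\}$.

For $1\leq i\leq r$, let $\Phi_i$ be a fresh circuit with inputs $U_i$, obtained from $\Phi$ by setting $w_1,\dots,w_{i-1}$ to false, setting $w_i$ and the members of $T$ to true, and moving all negations to the inputs. Let $o_i$ be its output node. Order the inputs of each gate $p\lor q$ so that it has the same value as $p$ when all of $U_i$ is false.

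The EAF is built on $(V,\to)$. The set $H$ consists of the nodes of all $\Phi_i$ and of arguments $d_1,\dots,d_r$. Each $d_i$ attacks $w_i$. The attacks from $V$ on $d_i$ and on the nodes of $\Phi_i$ are:
\begin{center}
\upshape
\begin{tabular}{l|l|l}
target & attacker & defense attackers of this attack\\ \hline
constant false & none & \\
constant true & $w_i$ & none\\
literal $u$ & $u$ & none\\
literal $\neg u$ & $w_i$ & $u$\\
gate $p\land q$ & $w_i$ & $p$ and $q$, separately\\
gate $p\lor q$ & $w_i$ & $p$\\
 & each $u\in U_i$ & $q$\\
$d_i$ & $w_i$ & $o_i$\\
 & each $w_j$ with $j<i$ & none
\end{tabular}
\end{center}
\end{translation}

\begin{theorem}
\label{thm:circ}
Let $\Phi$, $\K$ and $G$ be as in Translation~\ref{tr:circ}, where $\Phi$ has $n$ inputs and size $s$. The translation produces in polynomial time a classical, strongly consistent EAF $E$ of size $O(n^2s)$ with $\com(E)=\K$ and grounded extension $G$. If $G=\emptyset$, then also $\adm(E)=\K$.

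Conversely, the admissible extensions and the complete extensions of an EAFC of size $m$ are defined by circuits of size $O(m^2)$.
\end{theorem}

In particular, the first three signatures in Cor.~\ref{cor:sig} are already attained by classical, strongly consistent EAFs.

\begin{example}
The subsets of even size of an $n$--element set are the admissible extensions of an EAF of size $O(n^3)$. For $n\geq4$, no AF or SETAF of any size has these admissible extensions. In those frameworks, the admissibility of $\{a,b\}$, $\{b,c\}$ and $\{a,b,c,d\}$ implies that of $\{a,b,c\}$.
\end{example}

\subsection{Translating ADFs into EAFs}

The translation of strongly consistent EAFCs in \cite{polberg} is exact for all six semantics at once and produces anchored BADFs. We can now say precisely how much of it can be reversed.

\begin{theorem}
\label{thm:main}
Let $\Sigma\subseteq\{\cf,\adm,\com,\prf,\stb,\grd\}$.
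\begin{enumerate}
\item If $\cf\in\Sigma$ or $\{\adm,\com\}\subseteq\Sigma$, then some anchored BADF with seven arguments has no exact translation for $\Sigma$ into an EAFC.
\item Otherwise, every anchored ADF with $n$ arguments has an exact translation for $\Sigma$ into an EAF with at most $n+2^n$ arguments. Moreover:
\begin{enumerate}
\item If $\Sigma\subseteq\{\adm,\prf\}$ or $\Sigma\subseteq\{\com,\prf,\grd\}$, then anchored BADFs with known link types can be translated exactly into classical, strongly consistent EAFs in polynomial time.
\item In the remaining cases, i.e.\ if $\stb\in\Sigma$ or $\{\adm,\grd\}\subseteq\Sigma$, no polynomial bounds the size of the smallest exact translations of anchored BADFs, even into EAFCs.
\end{enumerate}
\end{enumerate}
For $\Sigma\subseteq\{\adm,\prf\}$, every ADF has an exact translation into an EAF, and 2(a) holds without anchoring.
\end{theorem}

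The two obstacles in 2(b) are of different kinds. For stable extensions, we exhibit BADFs of size $O(n)$ whose translations need $2^n$ arguments. The other obstacle is that an EAFC cannot observe absence inside its own grounded extension, where it is no stronger than a monotone circuit.

Without bipolarity, what remains is the cost of evaluating the conditions.

\begin{proposition}
\label{prop:general}
Let $\Sigma$ be as in Thm.~\ref{thm:main}.2(a), with $\Sigma\not\subseteq\{\grd\}$. Anchored ADFs have exact translations for $\Sigma$ into EAFs of polynomial size iff $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proposition}

\subsection{Translating Other Frameworks into EAFs}

Translation~\ref{tr:circ} needs little more than a way to verify extensions. It therefore also applies to SETAFs and AFNs, whose definitions can be found in \cite{polberg}, and to the labeling--based semantics of ADFs \cite{adfrev}. For the latter, we write a three--valued interpretation $v$ as the set of literals $\{a\mid v(a)=\tvt\}\cup\{\bar a\mid v(a)=\tvf\}$.

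\begin{corollary}
\label{cor:other}
Let $\Sigma=\{\adm,\prf\}$ or $\Sigma=\{\com,\prf,\grd\}$. There are polynomial--time exact translations for $\Sigma$ into classical, strongly consistent EAFs from SETAFs, from AFNs, from EAFCs, and from BADFs with known link types under the labeling--based semantics.
\end{corollary}

Under the preferred semantics, SETAFs also realize all nonempty antichains \cite{dfw}. Nevertheless, the above translation cannot be efficiently reversed.

\begin{proposition}
\label{prop:setaf}
For $k\geq1$, the $k$--element subsets of a $2k$--element set are the preferred extensions of an EAF of size polynomial in $k$. Every SETAF with these preferred extensions has at least $\binom{2k}{k+1}$ attacks.
\end{proposition}

\section{Conclusions}

We have characterized the signatures of EAFs and classified the exact translations from anchored ADFs into them. Under the complete, preferred, stable and grounded semantics taken together, one always accepted argument is all that separates the expressive power of ADFs from that of binary attacks on attacks. Without the stable semantics, the translation of bipolar ADFs with known link types is also efficient. A further advantage of ADFs appears in the conflict--free sets and in the way admissible and complete extensions can be combined.

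Our translations are global, and we do not claim that they preserve the structure of the source or behave well under updates. They also rely on arguments that defense attack the attacks against themselves, so the resulting EAFs are in general not hierarchical. We leave open the signatures of hierarchical EAFs, the joint signature of the admissible and complete semantics, and the stable signature under the original conflict--freeness of \cite{modgil}.

\begin{thebibliography}{99}
\bibitem{dung} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. \emph{Artif. Intell.} 77, 1995.
\bibitem{setaf} S.~H. Nielsen and S.~Parsons. A generalization of Dung's abstract framework for argumentation: Arguing with sets of attacking arguments. In \emph{ArgMAS}, 2006.
\bibitem{afn} F.~Nouioua. AFs with necessities: Further semantics and labelling characterization. In \emph{SUM}, 2013.
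\bibitem{modgil} S.~Modgil. Reasoning about preferences in argumentation frameworks. \emph{Artif. Intell.} 173, 2009.
\bibitem{mp} S.~Modgil and H.~Prakken. Reasoning about preferences in structured extended argumentation frameworks. In \emph{COMMA}, 2010.
\bibitem{adf} G.~Brewka and S.~Woltran. Abstract dialectical frameworks. In \emph{KR}, 2010.
\bibitem{adfrev} G.~Brewka, S.~Ellmauthaler, H.~Strass, J.~P. Wallner and S.~Woltran. Abstract dialectical frameworks revisited. In \emph{IJCAI}, 2013.
\bibitem{polberg} S.~Polberg. Understanding the abstract dialectical framework (preliminary report). arXiv:1607.00819, 2016.
\bibitem{ddlw} P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler and S.~Woltran. Characteristics of multiple viewpoints in abstract argumentation. \emph{Artif. Intell.} 228, 2015.
\bibitem{dslw} P.~E. Dunne, C.~Spanring, T.~Linsbichler and S.~Woltran. Investigating the relationship between argumentation semantics via signatures. In \emph{IJCAI}, 2016.
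\bibitem{dfw} W.~Dvo\v{r}\'ak, J.~Fandinno and S.~Woltran. On the expressive power of collective attacks. \emph{Argument \& Computation} 10, 2019.
\bibitem{strass} H.~Strass. Expressiveness of two-valued semantics for abstract dialectical frameworks. \emph{J. Artif. Intell. Res.} 54, 2015.
\bibitem{lps} T.~Linsbichler, J.~P\"uhrer and H.~Strass. Characterizing realizability in abstract argumentation. arXiv:1603.09545, 2016.
\bibitem{dglw} W.~Dvo\v{r}\'ak, S.~A. Gaggl, T.~Linsbichler and J.~P. Wallner. Reduction-based approaches to implement Modgil's extended argumentation frameworks. In \emph{LNCS} 9060, pages 249--264, 2015.
\bibitem{thesis} S.~Polberg. \emph{Developing the Abstract Dialectical Framework}. PhD thesis, TU Wien, 2017.
\bibitem{bdw} G.~Brewka, P.~E. Dunne and S.~Woltran. Relating the semantics of abstract dialectical frameworks and standard AFs. In \emph{IJCAI}, 2011.
\bibitem{dmb} P.~E. Dunne, S.~Modgil and T.~Bench-Capon. Computation in extended argumentation frameworks. In \emph{ECAI}, 2010.
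\bibitem{dw} W.~Dvo\v{r}\'ak and S.~Woltran. On the intertranslatability of argumentation semantics. \emph{J. Artif. Intell. Res.} 41, 2011.
\bibitem{sw} H.~Strass and J.~P. Wallner. Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory. \emph{Artif. Intell.} 226, 2015.
\bibitem{dmt} M.~Denecker, V.~W. Marek and M.~Truszczy\'nski. Ultimate approximation and its application in nonmonotonic knowledge representation systems. \emph{Inf. Comput.} 192, 2004.
\bibitem{co} B.~P. Cavalar and I.~C. Oliveira. Constant-depth circuits vs.\ monotone circuits. arXiv:2305.06821, 2023.
\end{thebibliography}

\section{Proof Appendix}

\subsection{Background Appendix}
\label{app:back}

\subsubsection{Additional notions and proofs for EAFCs}

A reinstatement set on $X$ is a set of defeats$_X$ with sources in $X$, such that every set defense attacking one of them contains the target of one of them. In \cite{polberg}, the discarded set consists of all targets that occur in reinstatement sets.

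Let $X$ be conflict--free. The targets of a reinstatement set then lie outside $X$ and form a set refuted by $X$. Conversely, let $Q$ be refuted by $X$. A set that meets $Q$ is not contained in $X$, so the attacks witnessing that $Q$ is refuted are defeats$_X$. They form a reinstatement set. Hence the two definitions of $X^+$ agree, and so do the resulting notions of defense.

\subsubsection{Additional notions and proofs for ADFs}

We recall the notions from \cite{polberg}. A partial two--valued interpretation $v$, with true part $v^\tvt$ and false part $v^\tvf$, is decisively in for $a$ iff $C_a(Z)=in$ for all $Z\supseteq v^\tvt$ disjoint from $v^\tvf$. A partially acyclic evaluation consists of a set $F$, a sequence $a_0,\dots,a_n$ of distinct arguments outside $F$, and a minimal decisively in interpretation $pd(b)$ for each argument $b$ involved. It has to satisfy the following:
\begin{itemize}
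\item $pd(b)^\tvt\subseteq F$ for $b\in F$, and every member of $F$ lies in one of these sets;
\item $pd(a_i)^\tvt\subseteq F\cup\{a_0,\dots,a_{i-1}\}$ for all $i$.
\end{itemize}
It is an evaluation for $a_n$ or, if the sequence is empty, for each member of $F$. Its blocking set $B$ is the union of all $pd(b)^\tvf$.

The partially acyclic discarded set $X^{p+}$ consists of the arguments that have no evaluation with $F\subseteq X$ and $B\cap X=\emptyset$. The acyclic discarded set $X^{a+}$ is defined in the same way with $F=\emptyset$. The ca$_2$ semantics apply to conflict--free sets $X$, and regard $a$ as defended iff the interpretation with true part $X$ and false part $X^{p+}$ is decisively in for $a$. The aa semantics use $X^{a+}$ instead, and require each member of $X$ to have an evaluation within $X$ with $F=\emptyset$ and $B\cap X=\emptyset$. The acyclic grounded extension is the least aa--complete one.

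We use three facts stated in \cite{polberg}. If $X$ is conflict--free, then $X\cap X^{p+}=\emptyset$. If $X$ is aa--admissible, then $X^{p+}=X^{a+}$. Finally, adding defended arguments to an aa--admissible set keeps it aa--admissible.

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Let $X$ be conflict--free. Take an evaluation with $F\subseteq X$ and $B\cap X=\emptyset$. The set $Z_i=X\cup pd(a_i)^\tvt$ avoids $pd(a_i)^\tvf$, so $C_{a_i}(Z_i)=in$. By induction on $i$ we have $Z_i\subseteq P(X)$ and $a_i\in P(X)$. Hence $A\setminus X^{p+}\subseteq P(X)$.

For the other inclusion it suffices to consider $P(X)\setminus X$. List it as $b_1,b_2,\dots$ so that $C_{b_j}(Z_{b_j})=in$ for some $X\subseteq Z_{b_j}\subseteq X\cup\{b_1,\dots,b_{j-1}\}$. For $x\in X$ put $Z_x=X$. For each $b\in P(X)$, let $pd(b)$ be a minimal decisively in restriction of the total interpretation with true part $Z_b$. All false parts avoid $X$.

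Draw an edge from each $x\in X$ to each member of $pd(x)^\tvt$, and let $F$ be the set of vertices that lie on a cycle or are reachable from one. Then $F$ meets the first requirement above, and $X\setminus F$ is acyclic. List $X\setminus F$ with successors first, and continue with $b_1,\dots,b_j$. This is an evaluation showing that $b_j\notin X^{p+}$. Thus $X^{p+}=X^+$, and the claim on the ca$_2$ semantics follows.

A conflict--free $X$ has $P(X)=X$ iff $C_a(X)=out$ for all $a\notin X$, i.e.\ iff it is a model. Finally, by the recalled facts and induction, every $G_i$ is aa--admissible and has $G_i^+=G_i^{a+}$. The limit is thus aa--complete. Since $X\mapsto X^{a+}$ is monotone, every aa--complete extension contains every $G_i$, again by induction.
\end{proof}

\subsubsection{Proofs for both frameworks}

\begin{proof}[Proof of Lemma~\ref{lem:laws}]
1. We have $X\cap X^+=\emptyset$ by definition. In an EAFC, each $a\in X^+$ is defeated$_X$ by a member of $X$. That member is not in $X^+$, so $a\notin\Gamma(X)$. For the same reason, no member of $X$ defeats$_X$ a member of $\Gamma(X)$. In an ADF, $a\in\Gamma(X)$ implies $C_a(X)=in$ and therefore $a\in P(X)$. Both claims follow.

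2. In an EAFC, $X^+$ is refuted by $Y$, and every defeat$_Y$ is a defeat$_X$. In an ADF, $P(X)$ contains $Y$ and is closed under the rule defining $P(Y)$. Hence $X\subseteq Y\subseteq P(Y)\subseteq P(X)$. In both cases we obtain the two inclusions.

3. By 1 and 2, $Y\subseteq\Gamma(X)\subseteq\Gamma(Y)$, so $Y$ is admissible. Taking $Y=\Gamma(X)$ shows that preferred extensions are complete. Since every complete extension lies in a preferred one, the preferred extensions are the maximal complete ones. If $X$ is stable, then $X\subseteq\Gamma(X)$ directly from the definitions, and $\Gamma(X)\subseteq X$ by 1.

4. By 3, the sets $G_i$ are admissible and increasing, so $G$ is complete. By 1 and 2, $G_i^+\subseteq G_{i+1}^+$. Thus $G_i^+\subseteq G^+$, and $G_i^+\cap G=\emptyset$.

Let $X\subseteq G$. We show by induction that $G_i\cap X^+=\emptyset$. This is clear for $i=0$. Assume it for $i$ and put $Y=X\cup G_i$. Then $Y$ avoids both $X^+$ and $G_i^+$. By 2, $X^+\subseteq Y^+$ and $G_{i+1}\subseteq\Gamma(Y)$, and these sets are disjoint by 1. Hence $X^+\cap G=\emptyset$, and monotonicity follows from 2. By monotonicity, a complete extension contained in $G$ contains every $G_i$.
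\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
If there is an initial argument, then $\emptyset$ is not complete, and both claims hold. Otherwise we have an EAFC, or an ADF with $C_a(\emptyset)=in$ for all $a$. In both cases $\emptyset^+=\emptyset$. Thus $\emptyset$ is stable only if $A=\emptyset$. Moreover, $\Gamma(\emptyset)$ is then the set of initial arguments, so the grounded extension is empty.
\end{proof}

\subsection{Translation Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:built}]
Each $h\in H$ always defeats itself, and an attack within $V$ is not a defeat$_X$ if its target is in $X$. This gives the conflict--free sets.

The set $N(X)$ is refuted by $X$, and no other member of $V\setminus X$ is attacked from $X$. This proves 1. In 2, the condition is necessary because $X^+$ is refuted. It is sufficient because $X^+\cup\{h\}$ is then refuted as well. For 3, $h\in\Gamma(X)$ would imply $h\in X^+$, contrary to Lemma~\ref{lem:laws}.1. The arguments that defeat$_X$ $v\in V$ are its attackers from $H$ and, if $v\notin X$, its predecessors.
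\end{proof}

The next lemma deals with the subsets of $G$ in both translations.

\begin{lemma}
\label{lem:inside}
Consider an EAF built on the standard relation or, if $G=\emptyset$, on any relation. Assume that every $w\in W$ has an attacker in $H$. Then $\Gamma(X)\subseteq G$ for all $X\subseteq G$. If moreover no member of $G$ has an attacker in $H$, then $G$ is grounded and is the only complete extension contained in $G$.
\end{lemma}

\begin{proof}
If $G=\emptyset$, then $\Gamma(\emptyset)=\emptyset$, since $\emptyset$ clears no member of $W=V$. Let $G\neq\emptyset$ and $X\subseteq G$. Every $w\in W$ has the predecessor $t\notin N(X)$, so $\Gamma(X)\subseteq G$. Under the additional assumption, $t$ is unattacked and so $t\in\Gamma(X)$. Furthermore, if $t\in X$, then $N(X)=W$ and $\Gamma(X)=G$. The claim follows.
\end{proof}

\subsubsection{Translations for families of extensions}

\begin{proof}[Proof of Theorem~\ref{thm:sig}]
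\emph{Necessity.} Stable extensions are complete, and hence admissible, by Lemma~\ref{lem:laws}.3. If $\emptyset$ is stable, then it is the only set of arguments by Lemma~\ref{lem:anchor}. Lemma~\ref{lem:laws}.4 gives (C1). If $G\neq\emptyset$, there is an initial argument $t$. It lies in $G_1$ and in all complete extensions, which gives (C2).

Enumerate $G$ in the order in which its members enter the sets $G_i$, starting with $t$. Each initial segment lies between some $G_i$ and $\Gamma(G_i)$, so (A1) holds by Lemma~\ref{lem:laws}.3. The same lemma gives the first half of (A3), and the second half holds because stable extensions are complete. Condition (A2) follows from the monotonicity of $\Gamma$ on subsets of $G$ and from (C1).

\emph{Sufficiency.} If $\emptyset\in\St$, then $\K=\St=\{\emptyset\}$ and $G=\emptyset$, and the empty framework is as required. Assume $\emptyset\notin\St$. Both kinds of profile have the following properties:
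\begin{itemize}
\item[(i)] if $X\in\K$, then $X\cup T\in\K$;
\item[(ii)] if $X\in\St$, then $X$ is nonempty, contains $T$, and is not a proper subset of $G$.
\end{itemize}
Call $X\subseteq V$ \emph{full} iff $X\neq\emptyset$ and $N(X)=V\setminus X$. Every set with the three properties in (ii) is full. For $G=\emptyset$ this is clear. Otherwise $t$ points to all of $W$, and either $X=G$ or $\ell(X)$ points to all of $G\setminus T$.

For $h_Y\in H$ and $X\subseteq V$, we claim:
\begin{itemize}
\item[(a)] $h_Y\notin Y^+$;
\item[(b)] if $X\not\subseteq Y$, then $h_Y\in X^+$;
\item[(c)] if $Y\not\subseteq G$, $X\subseteq Y$ and $Y\setminus T\not\subseteq X$, and if $X$ is full or contains $\ell(Y)$, then $h_Y\in X^+$.
\end{itemize}
We use Lemma~\ref{lem:built}. Every attack on $h_Y$ from $Y$ has a defense attacker in $Y$, which gives (a). Item 1 of the translation gives (b). In (c), either hypothesis on $X$ ensures that $X\neq\emptyset$ and $(Y\setminus T)\setminus X\subseteq N(X)$. If $X$ meets $Y\setminus T$, then the cycle $s_Y$ leaves $X$ somewhere, so $s_Y(x)\in N(X)$ for some $x\in X$. Otherwise $X=\{t\}$ and $s_Y(t)=\ell(Y)\in N(X)$. In both cases $h_Y\in X^+$.

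\emph{Stable extensions.} By (a), no subset of $V$ outside $\St$ is stable. Let $X\in\St$. It is full, so it discards $V\setminus X$. Consider $h_Y\in H$. If $X\not\subseteq Y$, then (b) applies. Otherwise $X\subsetneq Y$, and (ii) gives $Y\not\subseteq G$ and $Y\setminus T\not\subseteq X$. Then (c) applies. Hence $X$ is stable.

\emph{Members of $\K$ are admissible.} Let $X\in\K$, and let $h_Y$ attack some $v\in X$. We have to show that $h_Y\in X^+$. If the attack comes from item 3, then $X\not\subseteq Y=\emptyset$. If it comes from item 5, then $X\not\subseteq Y$ by the choice of $v$. In both cases (b) applies. If it comes from item 4, then $v=\ell(Y)$ and $Y\notin\K$. By (b) we may assume $X\subseteq Y$. By (i), $Y$ is neither $X$ nor $X\cup T$. Thus $Y\setminus T\not\subseteq X$, and (c) applies.

\emph{The complete case.} Let $X\subseteq V$ and $X\not\subseteq G$. If $X\notin\K$, then $h_X$ attacks $\ell(X)$, so $X$ is not admissible by (a). If $X\in\K$, then $X$ is admissible and contains $T$. It is therefore full, and $\Gamma(X)\subseteq V\setminus N(X)=X$. Hence $X$ is complete. By Lemma~\ref{lem:inside}, $G$ is grounded and is the only complete extension contained in $G$. By (C1), it is also the only member of $\K$ contained in $G$.

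\emph{The admissible case.} If $X\subseteq V$ is not in $\K$, then $h_X$ attacks a member of $X$ by item 4 or 5. By (a), $X$ is not admissible. Hence $\adm(E)=\K$.

By Lemma~\ref{lem:inside}, the grounded extension $G'$ of $E$ is contained in $G$. Assume that $g_1,\dots,g_{i-1}\in G'$. All predecessors of $g_i$ are in $N(G')$: for $i=1$ there are none, and for $i>1$ we have $N(G')=W$. Suppose that $h_Y$ attacks $g_i$. This attack comes from item 5, so $g_i\in Y$ and, by (A1), $\{g_1,\dots,g_i\}\not\subseteq Y$. Thus $G'\not\subseteq Y$, and $G'$ discards $h_Y$ by (b). We conclude that $g_i\in\Gamma(G')=G'$. By induction, $G'=G$.

Finally, if $G\neq\emptyset$, then $\to$ is acyclic. Of any two opposite attacks, one therefore has its source in $H$ and is not defense attacked. Hence $E$ is classical.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sig}]
The conditions are necessary by Thm.~\ref{thm:sig}. For sufficiency, let $\K$ be a family as described. Under $\adm$, use the admissible profile $(\K,\emptyset,\emptyset)$. Under $\com$, use the complete profile $(\K,\emptyset,G)$ with any minimal $G\in\K$. Under $\prf$ and $\stb$, use the complete profiles $(\K\cup\{\emptyset\},\emptyset,\emptyset)$ and $(\K\cup\{\emptyset\},\K,\emptyset)$ respectively.
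\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adfsig}]
Necessity is part of Lemma~\ref{lem:laws}. Let $V=\bigcup\K$ and $W=V\setminus G$, and let $\chi_\K$ and $\chi_\St$ be formulas over $V$ that define $\K$ and $\St$. Take the arguments $V\cup\{h\}$ with
\[
C_w=w\land\chi_\K\ \ (w\in W),\qquad C_g=g\lor\bigwedge_{w\in W}\neg w\ \ (g\in G),\qquad C_h=\neg h\land\neg\chi_\St.
\]
No conflict--free set contains $h$. Moreover, $h\notin\Gamma(X)$ for all $X$: if $C_h(X)=in$, then $h\in P(X)$ and $C_h(X\cup\{h\})=out$.

If $X\subseteq G$, then $P(X)\cap V=G$ and $\Gamma(X)=G$. If $X\subseteq V$ meets $W$, then $P(X)\cap V=X$. In that case $\Gamma(X)=X$ for $X\in\K$, and $\Gamma(X)=X\cap G\neq X$ otherwise. So the complete extensions are the members of $\K$, and $G$ is grounded. A complete extension $X$ is stable iff $h\notin P(X)$, which holds iff $X\in\St$.
\end{proof}

\subsubsection{Translations for circuits}

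\begin{proof}[Proof of Theorem~\ref{thm:circ}]
\emph{Size and form.} Negations can be moved to the inputs by keeping a positive and a negative copy of each gate. Each $\Phi_i$ thus has $O(s)$ nodes, and each node accounts for $O(n)$ attacks and defense attacks. This gives the size and time bounds.

The EAF is classical because $\to$ is acyclic and attacks from $H$ are not defense attacked. For strong consistency there are three cases. Attacks on $y\in V$ are defense attacked only by $y$, which does not attack itself. Attacks on a literal $\neg u$ of $\Phi_i$ are defense attacked only by $u\neq w_i$. Attacks on any other $y\in H$ are defense attacked only by members of $H\setminus\{y\}$, and these do not attack $y$.

\emph{The gates.} Let $w_i\in X\subseteq V$. We claim that a node of $\Phi_i$ is in $X^+$ iff it is true on the input $X\cap U_i$. We use Lemma~\ref{lem:built} and induction along the circuit.

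Constants and positive literals are immediate. A literal $\neg u$ is in $X^+$ iff $u\in N(X)$. Since $w_i\to u$, this holds iff $u\notin X$. A gate $p\land q$ is in $X^+$ iff both $p$ and $q$ are. If $X$ meets $U_i$, then a gate $p\lor q$ is in $X^+$ iff $p$ or $q$ is. If $X\cap U_i=\emptyset$, then it is in $X^+$ iff $p$ is, and by our ordering this is the correct value. The claim follows.

\emph{The extensions.} Let $X\subseteq V$, $X\not\subseteq G$ and $\ell(X)=w_i$. For $j>i$ we have $d_j\in X^+$, due to the attack from $w_i$. For $j<i$, the argument $d_j$ has no attacker in $X$, so $d_j\notin X^+$. Finally, $d_i\in X^+$ iff $o_i\in X^+$, which by the claim holds iff $X\cup T\in\K$. Members of $G$ have no attackers in $H$. Therefore
\[
X\text{ is admissible}\iff X\cup T\in\K .
\]
An element of $V$ outside $X\cup T$ is either in $N(X)$, or is some $w_j$ with $j<i$, which is not cleared. Hence $T\subseteq\Gamma(X)\subseteq X\cup T$. It follows that $X$ is complete iff $T\subseteq X$ and $X\in\K$. As $T\subseteq\bigcap\K$, this just means $X\in\K$.

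By Lemma~\ref{lem:inside}, $G$ is grounded and is the only complete extension contained in $G$. It is also the only member of $\K$ contained in $G$. Thus $\com(E)=\K$. If $G=\emptyset$, the displayed equivalence gives $\adm(E)=\K$ as well.

\emph{The converse.} In an EAFC $(A,R,D)$ of size $m$, put $Q_0=A\setminus X$ and
\begin{equation}
\label{eq:iter}
y\in Q_{j+1}\iff y\in Q_j\ \land\bigvee_{(x,y)\in R}\Big(x\in X\ \land\bigwedge_{(Z,(x,y))\in D}\ \bigvee_{z\in Z}z\in Q_j\Big).
\end{equation}
This decreasing sequence stabilizes within $|A|$ steps. Its limit is refuted by $X$ and contains every refuted subset of $Q_0$, so it equals $X^+$. Moreover,
\begin{equation}
\label{eq:def}
a\in\Gamma(X)\iff\bigwedge_{(b,a)\in R}\Big(b\in X^+\ \lor\bigvee_{(Z,(b,a))\in D}\ \bigwedge_{z\in Z}z\in X\Big).
\end{equation}
Each round of (\ref{eq:iter}) takes $O(m)$ gates, and so does (\ref{eq:def}) for all $a$ together. By Lemma~\ref{lem:laws}.1, it remains to compare $X$ with $\Gamma(X)$.
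\end{proof}

\subsubsection{Translations for ADFs}

We first prove the three negative results. In an EAFC, say that $X$ \textbf{tolerates} $e$ iff no member of $X$ defeats$_X$ $e$. The following facts are immediate from the definitions and Lemma~\ref{lem:laws}.1.
\begin{itemize}
\item[(T1)] If $X$ and $Y$ tolerate $e$, then so does $X\cup Y$.
\item[(T2)] $X$ tolerates every member of $\Gamma(X)$ and no member of $X^+$.
\item[(T3)] If $X$ tolerates no argument outside $X$, then $X$ refutes the set of all such arguments.
\item[(T4)] If any two members of $X$, equal or not, lie in a conflict--free subset of $X$, then $X$ is conflict--free.
\end{itemize}

\begin{lemma}
\label{lem:seven}
Consider the anchored BADF on $A=\{t,a,b,c,c',d,d'\}$ with
\begin{gather*}
C_t=\top,\qquad C_c=C_{c'}=c\land c',\qquad C_d=C_{d'}=d\land d',\\
C_a=\neg(b\land c\land d),\qquad C_b=\neg(a\land c\land d).
\end{gather*}
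No EAFC is an exact translation of it for $\{\cf\}$ or for $\{\adm,\com\}$.
\end{lemma}

\begin{proof}
The sets $A\setminus\{a\}$ and $A\setminus\{b\}$ are models, $\{a,b\}$ is conflict--free, and $A$ is not conflict--free. By (T4), this settles the first claim.

Let $X_1=\{t,b,c,c'\}$. In the ADF, $X_1^+=\{d,d'\}$ and $\Gamma(X_1)=X_1\cup\{a\}$. So $X_1$ is admissible but not complete. Adding just one of $d,d'$ to it destroys conflict--freeness. Hence $X_1\cup\{a\}$ is its only admissible superset with one more element. The same holds for $X_2=\{t,b,d,d'\}$.

Now consider an EAFC with the same admissible and complete extensions. There $X_1$ defends some $e\notin X_1$. By Lemma~\ref{lem:laws}.3, $X_1\cup\{e\}$ is admissible, so $e=a$. Likewise, $X_2$ defends $a$. By (T1) and (T2), the set $X=X_1\cup X_2=A\setminus\{a\}$ tolerates $a$, and $A\cap X^+=\emptyset$. Since $X$ is admissible, Lemma~\ref{lem:laws}.2 gives $A\setminus\{a\}\subseteq\Gamma(X)\subseteq\Gamma(A)$. By symmetry, $A\setminus\{b\}\subseteq\Gamma(A)$. Thus $A$ is admissible in the EAFC, a contradiction.
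\end{proof}

\begin{lemma}
\label{lem:stable}
For each $n\geq3$ there is an anchored BADF of size $O(n)$ such that every EAFC with the same stable extensions has at least $2^n$ arguments.
\end{lemma}

\begin{proof}
Let $L=\{a_1,b_1,\dots,a_n,b_n\}$. The arguments are $t$, $h$, and $v,v'$ for each $v\in L$. The conditions are $C_t=\top$, $C_v=C_{v'}=v$, and
\[
C_h=\neg h\land\bigwedge_{i=1}^n\big((a_i\lor b_i)\land\neg(a_i'\land b_i')\big).
\]
This ADF is bipolar. For $Y\subseteq L$ let $\widehat Y=\{t\}\cup Y\cup\{v'\mid v\in Y\}$. Call $Y$ a transversal iff it contains exactly one of $a_i,b_i$ for each $i$. The models are the sets $\widehat Y$ for which $Y$ is not a transversal.

Consider an EAFC with these stable extensions, and let $Y$ be a transversal. Any two members of $\widehat Y$ lie in some $\widehat Z$ with $Z\subseteq Y$ and $|Z|\leq2<n$. Such a $\widehat Z$ is stable, so $\widehat Y$ is conflict--free by (T4). Since $\widehat Y$ is not stable, by (T3) it tolerates an argument $e_Y\notin\widehat Y$.

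Suppose that $e_Y=e_Z$ for distinct transversals $Y$ and $Z$. Then $Y\cup Z$ is not a transversal, so $\widehat Y\cup\widehat Z$ is stable. It does not contain $e_Y$ and therefore discards it. But it tolerates $e_Y$ by (T1), contrary to (T2). Hence the $2^n$ arguments $e_Y$ are distinct.
\end{proof}

\begin{lemma}
\label{lem:mono}
Let $f$ be a nonconstant monotone Boolean function of $x_1,\dots,x_n$. Consider the anchored BADF with $C_{x_i}=\top$ for all $i$ and $C_y=f$. If an EAFC of size $m$ is an exact translation of it for $\{\adm,\grd\}$, then $f$ has a monotone circuit of size $O(m^2)$.
\end{lemma}

\begin{proof}
The grounded extension of the ADF is $G=\{x_1,\dots,x_n,y\}$. Every $X\subseteq\{x_1,\dots,x_n\}$ is admissible. Moreover, $X\cup\{y\}$ is admissible iff $f$ is true on all supersets of $X$, i.e.\ iff it is true on $X$.

We now work in the EAFC. By Lemma~\ref{lem:laws}.4, $X\subseteq\Gamma(X)\subseteq\Gamma(X\cup\{y\})$. Hence $f$ is true on $X$ iff $y\in\Gamma(X\cup\{y\})$. By the same lemma, $(X\cup\{y\})^+$ avoids $G$. We may thus compute it by (\ref{eq:iter}), starting from the set of all arguments outside $G$, which does not depend on $X$. No negation occurs in (\ref{eq:iter}) or (\ref{eq:def}), so the resulting circuit is monotone.
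\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is Lemma~\ref{lem:seven}. In part 2, $\Sigma$ is contained in $\{\com,\prf,\stb,\grd\}$ or in $\{\adm,\prf,\stb,\grd\}$. We apply both directions of Thm.~\ref{thm:sig}, taking the arguments of the ADF as $V$.

For 2(a), let $S_a$ be the set of variables marked as supporting in $C_a$, and let $X\subseteq P$. As in \cite{sw}, $C_a$ is $in$ on some set between $X$ and $P$ iff it is $in$ on $X\cup(P\cap S_a)$. It is $in$ on all of them iff it is $in$ on $X\cup(P\setminus S_a)$. Thus $P(X)$, $\Gamma(X)$, the grounded extension and the initial arguments are computable in polynomial time. By the standard simulation of algorithms by circuits, we obtain in polynomial time circuits that define the admissible and the complete extensions.

For $\{\adm,\prf\}$, apply Thm.~\ref{thm:circ} to the first circuit with $G=\emptyset$. For $\{\com,\prf,\grd\}$, apply it to the second one, with the grounded extension as $G$. If $G\neq\emptyset$, take an initial argument as $t$. This is legitimate by Lemmas~\ref{lem:laws}.4 and \ref{lem:anchor}. In both cases the preferred extensions are the maximal members of the preserved family. The first case does not use anchoring, and every family is defined by some circuit. This also proves the last sentence of the theorem.

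For 2(b), the case $\stb\in\Sigma$ is Lemma~\ref{lem:stable}. For the other case we use \cite[Thm.~1.2]{co}: for every $k\geq1$, there is a sequence of monotone functions in $\mathrm{AC}^0[\oplus]$ that has no monotone circuits of size $O(2^{(\log n)^k})$. Take $k=2$. Since $\mathrm{AC}^0[\oplus]\subseteq\mathrm{NC}^1$, these functions have propositional formulas of polynomial size. The BADFs of Lemma~\ref{lem:mono} for these functions have polynomial size, with all links supporting, but their exact translations do not.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Given an ADF and a set $X$, we can compute $P(X)$ and $\Gamma(X)$ in polynomial time with an NP oracle. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the admissible and complete extensions are therefore defined by circuits of polynomial size. We then apply Thm.~\ref{thm:circ} as in the proof of Thm.~\ref{thm:main}.2(a).

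For the converse, take arguments $t,y,x_1,\dots,x_n$, and arguments $c,\bar c$ for each clause $\kappa_c$ with at most three literals over $x_1,\dots,x_n$. Put
\[
C_t=\top,\quad C_{x_i}=\neg x_i,\quad C_c=\neg\bar c,\quad C_{\bar c}=\neg c,\quad C_y=\bigvee_c(c\land\neg\kappa_c).
\]
This ADF has size polynomial in $n$. For a set $\Psi$ of such clauses, let $X_\Psi=\{t,y\}\cup\{c\mid\kappa_c\in\Psi\}\cup\{\bar c\mid\kappa_c\notin\Psi\}$. Then $P(X_\Psi)=X_\Psi\cup\{x_1,\dots,x_n\}$, so $X_\Psi$ is admissible iff $\Psi$ is unsatisfiable. No proper superset of $X_\Psi$ is conflict--free. Hence $X_\Psi$ is preferred if $\Psi$ is unsatisfiable, and otherwise it lies in no preferred extension.

An exact translation for $\Sigma$ preserves the preferred extensions, since they are determined by either the admissible or the complete ones. In the resulting EAF, $X_\Psi$ is thus admissible iff $\Psi$ is unsatisfiable. If the EAF has polynomial size, then Thm.~\ref{thm:circ} yields circuits of polynomial size for 3--SAT.
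\end{proof}

\subsubsection{Translations for other frameworks}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
In all four cases, admissibility and completeness can be verified, and the grounded extension computed, in polynomial time. For SETAFs this is immediate from the definitions. For EAFCs it follows from (\ref{eq:iter}) and (\ref{eq:def}). For AFNs, the greatest coherent subset of a given set is found by repeatedly adding those members whose necessities are met, and the discarded set of $X$ is the complement of the greatest coherent set not attacked by $X$. For BADFs, the three--valued operator is computed by two evaluations of each condition, as in the proof of Thm.~\ref{thm:main}.2(a).

In all four cases $\emptyset$ is admissible, and the preferred extensions are both the maximal admissible and the maximal complete ones. For SETAFs, AFNs and labelings, the grounded extension $G$ is the least complete one \cite{polberg,adfrev}, so any of its members can serve as $t$. For EAFCs we use Lemmas~\ref{lem:laws}.4 and \ref{lem:anchor}. We can now apply Thm.~\ref{thm:circ} as before.
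\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:setaf}]
The sets of size $0$ or $k$ are defined by a circuit of polynomial size, so Thm.~\ref{thm:circ} gives the EAF.

In a SETAF, defense is monotone. Each $(k+1)$--element subset $Y$ is the union of two preferred extensions and therefore defends all of its members. It is not admissible, so there is an attack $(Z,a)$ with $Z\cup\{a\}\subseteq Y$. All proper subsets of $Y$ are conflict--free, so $Z\cup\{a\}=Y$. Different sets $Y$ thus require different attacks.
\end{proof}

\end{document}
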